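# ON THE ADMISSIBLE STEP AND THE SETTLING TIME OF THE DIFFERENTIAL PREDICTION-TYPE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be a nonempty closed convex set, and let $\Phi(v,w)$ be convex and differentiable in $w$. We seek a point

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}.\tag{1.1}$$

The operator $F(v)=\nabla_w\Phi(v,w)|_{w=v}$ is assumed to be continuous on $\Omega$. The solution set $\Omega^*$ consists of the points $v^*\in\Omega$ with $\langle F(v^*),w-v^*\rangle\ge0$ for all $w\in\Omega$. Every continuous operator arises in this way, from $\Phi(v,w)=\langle F(v),w\rangle$.

Antipin [1] solved (1.1) by a differential version of the extragradient method [2],

$$\dot v+v=\pi_\Omega(v-\alpha F(u)),\qquad u=\pi_\Omega(v-\alpha F(v)).\tag{1.2}$$

Here $\pi_\Omega$ is the projection onto $\Omega$, $\alpha>0$ is the step, and $u$ is the prediction. Throughout the paper, $v(0)\in\Omega$. Instead of monotonicity we assume that some $v^*\in\Omega^*$ satisfies

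$$\langle F(w),w-v^*\rangle\ge\gamma|w-v^*|^{1+\nu}\quad\forall w\in\Omega.\tag{1.3}$$

By convexity, (1.3) follows from the condition $\Phi(w,w)-\Phi(w,v^*)\ge\gamma|w-v^*|^{1+\nu}$ used in [1]. For $\gamma>0$, the equilibrium is *sharp* if $\nu=0$ and *quadratic* if $\nu=1$. The *degenerate* case $\gamma=0$ is known as the Minty condition.

Theorem 1 of [1] states that the prediction reaches a sharp equilibrium in finite time if $F$ has Lipschitz constant $L$ on $\Omega$ and $\alpha<1/(\sqrt2L)$. It gives no estimate of this time.

Later work treats the Minty condition [3], finite convergence to weakly sharp solutions [4, 5], and the weak Minty condition [6]. In [7, 8] the Lipschitz constant may grow with $|F|$, and the step is reduced accordingly. A continuous variant of the extragradient method with $\alpha<1/(2L)$ is studied in [9], where fixed-time convergence is obtained by rescaling the vector field. The extragradient steps in these works are governed by the full variation of $F$.

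We show that the admissible step in (1.2) is governed, up to a logarithm, by the constant $\ell$ in the inequality

$$|\langle F(x)-F(y),x-y\rangle|\le\ell|x-y|^2.\tag{1.4}$$

This inequality bounds only the symmetric part of the Jacobian, and $L/\ell$ can be arbitrarily large. For a sharp equilibrium we prove the following.

1. If (1.4) and the Lipschitz condition hold on $\Omega$, with $0<\ell\le L$, then the largest step guaranteeing finite-time convergence is, up to absolute factors,
$$\frac1{\ell\log_2(2L/\ell)}.$$
The logarithm is necessary even for smooth monotone operators in $\mathbb R^5$.

2. If (1.4) holds on all of $\mathbb R^n$, then the largest such step is of order $1/\ell$, and no Lipschitz condition is needed.

3. Within the step ranges of Section 2, the prediction equals $v^*$ at all times after
$$T=O\bigl(D/(\alpha\gamma)+\ln(2+M/\gamma)\bigr).$$
Here $D$ bounds the distance from the process to $v^*$, and $M$ is the bound for $|F|$ specified in Section 4. The order of this estimate is exact.

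The same step ranges give convergence in the quadratic and degenerate cases. All estimates concern the time in system (1.2), not the number of steps of a discrete scheme.

Long prediction steps were used for unconstrained stochastic problems in [10]. If $\Omega=\mathbb R^n$, the usual estimate of $|v-v^*|^2$ needs only an upper bound for the inner product in (1.4). The same is true of the system with one projection in [11] (see the proof of Proposition 2.1 there). For (1.2), the second projection introduces the full difference $|F(u)-F(v)|$ into that estimate.

To remove this difference, we add Fukushima's gap function [12] to the squared distance. Gap functions are familiar Lyapunov functions for projection systems without prediction [13, 14]. Here, however, (1.4) gives no pointwise bound for the error term in the derivative of the gap function. The main part of the proof is an estimate of this term on average over time.

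## 2. OPERATORS WITH BOUNDED SYMMETRIC PART

For a smooth saddle function $\mathcal L(x,y)$ and $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$, condition (1.4) holds whenever $\|\mathcal L_{xx}\|\le\ell$ and $\|\mathcal L_{yy}\|\le\ell$. No bound for $\mathcal L_{xy}$ is required. The operator $F(x)=ix\ln|x|$ on $\mathbb C=\mathbb R^2$ satisfies (1.4) with $\ell=1/2$ and is not Lipschitz near zero.

We call the step $\alpha$ *admissible* if one of the following conditions holds.

**(I)** $F$ has a continuous extension to $\mathbb R^n$ satisfying (1.4) everywhere, and $\alpha\ell\le1/500$.

**(II)** On $\Omega$, the operator $F$ satisfies (1.4) and has Lipschitz constant $L$, and $\alpha\ell\log_2(2+\alpha L)\le1/1000$.

**(III)** For some skew-symmetric matrix $S$, the operator $F-S$ has Lipschitz constant $L_0$ on $\Omega$, and $\alpha L_0<1/\sqrt2$.

**(IV)** $F(v)=Qv+F(0)$, where $0\le\langle Qx,x\rangle\le\ell|x|^2$ for all $x$, and $\alpha\ell<1$.

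The main cases are (I) and (II). The other two give larger constants for narrower classes. Condition (III) with $S=0$ is the hypothesis of [1], and (IV) covers the quadratic problems of [1, Section 3].

We write

$$f=\alpha F,\qquad q=\alpha\ell,\qquad\sigma(x,y)=\langle f(x)-f(y),x-y\rangle.$$

Then (1.4) reads $|\sigma(x,y)|\le q|x-y|^2$. In the next two proofs we translate the argument and subtract a constant from $f$, so that $x=0$ and $f(0)=0$. With this normalization,

$$\sigma(a,b)=\sigma(a,0)+\sigma(b,0)-\langle f(a),b\rangle-\langle f(b),a\rangle.\tag{2.1}$$

**Lemma 1.** *If (1.4) holds on $\Omega$ and $x,x+a,x+b\in\Omega$, then for every integer $j\ge1$*

$$|\sigma(x+2^{-j}a,x+b)-\sigma(x,x+b)|\le9jq\,2^{-j}(|a|^2+|b|^2).$$

**Proof.** Put $\rho=|a|^2+|b|^2$. For $0<s\le1$, let $\varphi(s)=\langle f(sa),b\rangle/s$ and $\psi(s)=\langle f(sb),a\rangle/s$. By (2.1),

$$|\varphi(s)+\psi(t)|\le3q(s^2|a|^2+t^2|b|^2)/(st).$$

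Hence $|\varphi(s)+\psi(s)|\le3q\rho$ and $|\varphi(s/2)+\psi(s)|\le6q\rho$, so that $|\varphi(s/2)-\varphi(s)|\le9q\rho$. It follows that $|\varphi(2^{-j})+\psi(1)|\le(9j-3)q\rho$.

The difference in the lemma equals $\sigma(2^{-j}a,0)-2^{-j}(\varphi(2^{-j})+\psi(1))$. Its first term has modulus at most $2^{-j}q\rho$. □

On the whole space we can also estimate the mixed difference

$$\begin{aligned}B(x,a;y,b)&=\sigma(x+a,y+b)-\sigma(x,y+b)-\sigma(x+a,y)+\sigma(x,y)\\&=-\langle f(x+a)-f(x),b\rangle-\langle f(y+b)-f(y),a\rangle.\end{aligned}$$

The starting point is a bound for second differences of the kind found by Reimann [15]. We prove it with a constant independent of $n$.

**Lemma 2.** *If (1.4) holds on $\mathbb R^n$, then for all $x,y,a,b$ and all integers $j,k\ge1$*

$$|f(x+a)-f(x)-2^{-j}(f(x+2^ja)-f(x))|\le3jq|a|,\tag{2.2}$$

$$|B(x,a;y,b)|\le q\,2^{-j-k}\bigl(4|x-y|^2+4^j|a|^2+4^k|b|^2\bigr)+3(j+k)q|a||b|.\tag{2.3}$$

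**Proof.** Let $Z=f(a)+f(-a)$. Applying (2.1) to the four pairs $(\pm a,\pm b)$ gives

$$2\langle Z,b\rangle=2\sigma(b,0)-2\sigma(-b,0)+\sigma(a,-b)+\sigma(-a,-b)-\sigma(a,b)-\sigma(-a,b).$$

The right-hand side is at most $q(4|a|^2+8|b|^2)$. Taking $b$ of length $|a|$ in the direction of $Z$ and undoing the normalization, we obtain

$$|f(x+a)-2f(x)+f(x-a)|\le6q|a|\quad\forall x,a.\tag{2.4}$$

Consecutive terms of the sequence $2^{-i}(f(x+2^ia)-f(x))$, $i\ge0$, therefore differ by at most $3q|a|$. This proves (2.2).

By (2.4), the vector $f(x+a)-f(x)$ differs from $\frac12(f(x+a)-f(x-a))$ by at most $3q|a|$. Double $a$ and $-a$ another $j-1$ times. With $a'=2^{j-1}a$, this gives

$$|f(x+a)-f(x)-2^{-j}(f(x+a')-f(x-a'))|\le3jq|a|.$$

The corresponding estimate holds at $y$ with $b'=2^{k-1}b$. Thus $B(x,a;y,b)$ differs from $2^{-j-k}B(x-a',2a';y-b',2b')$ by at most $3(j+k)q|a||b|$. Finally,

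$$|B(x-a',2a';y-b',2b')|\le q\sum_{\pm,\pm}|x-y\pm a'\pm b'|^2=4q(|x-y|^2+|a'|^2+|b'|^2),$$

and (2.3) follows. □

## 3. THE BASIC INEQUALITY FOR THE CONTROLLED PROCESS

Let $p=\pi_\Omega(v-f(u))$, so that $\dot v=p-v$. Extend $F$ from $\Omega$ as $F\circ\pi_\Omega$. Peano's theorem then gives local $C^1$ solutions of (1.2). By variation of constants,

$$v(t+\tau)=v(t)+(1-\exp(-\tau))(\bar p-v(t)),\qquad\tau>0,\tag{3.1}$$

where $\bar p\in\Omega$ is a weighted mean of $p$. Hence solutions remain in $\Omega$. We do not assume uniqueness: all assertions apply to every trajectory.

Introduce the notation

$$r=u-v,\quad d=p-v,\quad A=-\langle f(v),r\rangle,\quad N=-\langle f(u),d\rangle,\quad e=A+N.$$

The two projections satisfy

$$\langle f(v)+r,w-u\rangle\ge0,\qquad\langle f(u)+d,w-p\rangle\ge0\quad\forall w\in\Omega.\tag{3.2}$$

The choice $w=v$ gives $A\ge|r|^2$ and $N\ge|d|^2$. Note also that $\langle f(u),r\rangle=\sigma(u,v)-A$.

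For $z\in\Omega$, put $\mu=\langle f(u),u-z\rangle$. The second inequality in (3.2) with $w=z$ becomes

$$\frac12\frac d{dt}|v-z|^2\le-\mu-A+\sigma(u,v)+N-|d|^2.\tag{3.3}$$

To compensate for the positive term $N$, define

$$G(x,y)=\langle f(x),x-y\rangle-\tfrac12|x-y|^2,\qquad g(t)=\max_{y\in\Omega}G(v(t),y).$$

The maximum is attained at $u(t)$. Therefore $g=A-|r|^2/2$, and $A/2\le g\le A$. By strong concavity,

$$g-G(v,y)\ge\tfrac12|u-y|^2\quad\forall y\in\Omega.\tag{3.4}$$

Since $G(x,y)=\langle f(y),x-y\rangle+\sigma(x,y)-\frac12|x-y|^2$, we also have

$$G(v+a,u)-G(v,u)=\langle f(u)+r,a\rangle-\tfrac12|a|^2+\sigma(v+a,u)-\sigma(v,u).\tag{3.5}$$

**Lemma 3.** *Under (I) or (II), for $0\le t_1<t_2$,*

$$g(t_2)-g(t_1)\le\int_{t_1}^{t_2}(-N+\langle r,d\rangle)\,dt+\frac E8,\qquad E=e(t_1)+A(t_2)+\int_{t_1}^{t_2}e\,dt.\tag{3.6}$$

**Proof.** Continue $v,u,p$ outside $[t_1,t_2]$ by their values at the nearer endpoint. This continues $r,d,A,N,g$ as well, and (3.2), (3.4), and (3.5) remain valid. Integrals without limits are taken over $\mathbb R$. Write $E=E_1+E_2$, where

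$$E_1=A(t_1)+A(t_2)+\int_{t_1}^{t_2}A\,dt,\qquad E_2=N(t_1)+\int_{t_1}^{t_2}N\,dt.$$

For $0<|\tau|\le1$, let $\Delta_\tau v(t)=v(t+\tau)-v(t)$ and $a_\tau=\Delta_\tau v/\tau$. These functions vanish outside $J=[t_1-1,t_2+1]$. Since $a_\tau$ is a mean of $\dot v$,

$$\int_J|r|^2dt\le E_1,\qquad\int|a_\tau|^2dt\le\int|\dot v|^2dt\le E_2.\tag{3.7}$$

For $\tau>0$, formula (3.1) and the inequality $1-\exp(-\tau)\le\tau$ show that $v+a_\tau\in\Omega$.

Define

$$X(\tau)=\frac1\tau\int[\sigma(v(t+\tau),u(t))-\sigma(v(t),u(t))]\,dt,$$

$$Y(\tau)=\int\Bigl[\langle f(u)+r,a_\tau\rangle-\frac\tau2|a_\tau|^2\Bigr]dt,$$

$$R_\tau(t)=g(t+\tau)-G(v(t+\tau),u(t)).$$

Integrating (3.5) with $a=\Delta_\tau v$ and using (3.4), we find, for either sign of $\tau$,

$$g(t_2)-g(t_1)=X(\tau)+Y(\tau)+\frac1\tau\int R_\tau\,dt,\qquad R_\tau\ge\tfrac12|\Delta_\tau u|^2.\tag{3.8}$$

By dominated convergence, as $\tau\to0$,

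$$Y(\tau)\to Y_0=\int_{t_1}^{t_2}(-N+\langle r,d\rangle)\,dt.$$

*Case (I).* We bound the oscillation of the prediction in terms of $X$, and then bound $X$ in terms of this oscillation. Put

$$U(\tau)=|\tau|^{-1}\int|\Delta_\tau u|^2dt=U(-\tau).$$

Let $0<\tau\le1/2$. The second inequality in (3.2) with $w=v+a_\tau$ gives

$$-\langle f(u),a_\tau\rangle\le N+\langle d,a_\tau\rangle-|d|^2\le N+\tfrac14|a_\tau|^2.$$

Also $-\langle r,a_\tau\rangle\le A+\frac14|a_\tau|^2$. Hence

$$-Y(\tau)\le\int_{t_1-\tau}^{t_2}\bigl(e+\tfrac34|a_\tau|^2\bigr)dt\le\tfrac74E-A(t_2).$$

Since $g(t_2)-g(t_1)\le A(t_2)$, relation (3.8) yields

$$U(\tau)\le\tfrac72E+2|X(\tau)|,\qquad0<\tau\le1/2.\tag{3.9}$$

Next, split the increment over $2\tau$ into two increments over $\tau$ and shift the variable of integration. This gives the identity

$$X(2\tau)-X(\tau)=\frac1{2\tau}\int_JB(v,\Delta_\tau v;u,\Delta_{-\tau}u)\,dt.$$

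Take $\tau=\pm2^{-j}$, $j\ge1$, and apply (2.3) with $k=\lceil j/2\rceil$. By (3.7) and the Cauchy–Schwarz inequality,

$$|X(2\tau)-X(\tau)|\le\frac q2\Bigl[4\cdot2^{-k}E+2^{k-j}U(\tau)+3(j+k)2^{-j/2}\sqrt{E\,U(\tau)}\Bigr].\tag{3.10}$$

The coefficients are summable over $j\ge1$:

$$\sum2^{-k}=2,\qquad\sum2^{k-j}=3,\qquad3\sum(j+k)2^{-j/2}=18+15\sqrt2<40.$$

At the largest scale, (1.4) and (3.7) give

$$|X(\pm1)|\le q\int_J(3|r|^2+2|a_{\pm1}|^2)\,dt\le3qE.$$

Let $X_m=\max\{|X(\pm2^{-j})|:0\le j\le m\}$ and $U_m=\frac72E+2X_m$. Both numbers are finite. Sum (3.10), using (3.9) and the inequality $40\sqrt{EU_m}\le40E+10U_m$:

$$X_m\le3qE+\frac q2(48E+13U_m)\le q(50E+13X_m).$$

As $q\le1/500$, it follows that $X_m\le50E/487\le E/8$ for every $m$.

For negative $\tau$, the last term of the equality in (3.8) is nonpositive. Taking $\tau=-2^{-m}$ and letting $m\to\infty$ proves (3.6).

*Case (II).* Put $\Lambda=1+\alpha L$, $j=\lceil5+2\log_2\Lambda\rceil$, and $\tau=2^{-j}$. Lemma 1, applied to the points $v$, $v+a_\tau$, and $u$, gives $X(\tau)\le9jqE$.

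The projection is nonexpansive, so $|\Delta_su|\le\Lambda|\Delta_sv|$ for all $s$. Subtract from $R_\tau(t)$ the nonpositive number $G(v(t),u(t+\tau))-G(v(t),u(t))$. We obtain

$$R_\tau\le\langle\Delta_\tau(v-f(v)),\Delta_\tau u\rangle\le\Lambda^2|\Delta_\tau v|^2.$$

Thus $\tau^{-1}\int R_\tau\,dt\le\Lambda^2\tau E$.

The function $\psi=f(u)+r$ satisfies $|\Delta_s\psi|\le2\Lambda^2|\Delta_sv|$. Therefore, by (3.7),

$$Y(\tau)-Y_0\le\frac1\tau\int_0^\tau\!\!\int\langle\Delta_{-s}\psi,\dot v\rangle\,dt\,ds\le\Lambda^2\tau E.$$

Substitution into (3.8) gives $g(t_2)-g(t_1)\le Y_0+(9jq+2\Lambda^2\tau)E$. Here $2\Lambda^2\tau\le1/16$ and

$$j\le6+2\log_2\Lambda\le6\log_2(1+\Lambda).$$

By (II), the coefficient of $E$ is at most $0.054+1/16<1/8$. □

**Lemma 4.** *Let the step be admissible, and let $z\in\Omega$ satisfy $\langle F(w),w-z\rangle\ge0$ for all $w\in\Omega$. Then every trajectory is bounded, extends to $[0,\infty)$, and satisfies*

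$$|v(t_2)-z|^2+g(t_2)+\int_{t_1}^{t_2}(\mu+e)\,dt\le K\bigl(|v(t_1)-z|^2+e(t_1)\bigr),\qquad0\le t_1\le t_2.\tag{3.11}$$

*Under (I) or (II) one can take $K=30$. Under (III) or (IV), $K$ depends only on $\alpha L_0$ or $\alpha\ell$, respectively.*

**Proof.** It suffices to prove (3.11) on the interval of existence, since boundedness and continuation follow from it. Note that $\mu\ge0$.

Under (I) or (II), integrate (3.3) and add twice (3.6). Since $2\langle r,d\rangle\le\frac58|r|^2+\frac85|d|^2$, the resulting integrand is at most

$$-\mu-(\tfrac38-q)A-\tfrac25N+\tfrac14e\le-\mu-\tfrac1{10}e.$$

At the endpoints we use $2g-A/4\ge g$ and $2g+e/4\le3e$. Multiplying by $10$ gives (3.11).

Under (III) or (IV), put $H=f-\alpha S$, where in case (IV) $S$ is the skew-symmetric part of $Q$. The Lipschitz constant of $H$ is less than $1$, and $\sigma$ is unchanged when $f$ is replaced by $H$. The function $g$ is locally Lipschitz, and $g(s)\ge G(v(s),u(t))$ with equality at $s=t$. Hence (3.5) gives, for almost all $t$,

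$$\dot g\le-N+\langle r-h,d\rangle-\langle\dot H,r\rangle,\qquad h=H(u)-H(v),\quad\dot H=\frac d{dt}H(v(t)).\tag{3.12}$$

In particular,

$$\dot g\le-N+3|r||d|\le-\tfrac12N+\tfrac92A.\tag{3.13}$$

We shall find $\lambda\ge1$ and $0<\beta\le1/2$ such that

$$\frac d{dt}\bigl(\tfrac12|v-z|^2+\lambda g\bigr)\le-\mu-\beta A.\tag{3.14}$$

Adding (3.13) with weight $\beta/5$ then makes the right-hand side $-\mu-\beta e/10$. Integration gives (3.11) with $K=10(\lambda+1)/\beta$.

In case (III), put $q_0=\alpha L_0$. The sum of the right-hand sides of (3.3) and (3.12) is at most

$$-\mu-A+\langle h,r-d\rangle+\langle r,d\rangle+q_0|r||d|-|d|^2.$$

We have $2\langle h,r-d\rangle\le q_0^2|r|^2+|r-d|^2$ and $2q_0|r||d|\le q_0^2|r|^2+|d|^2$. These estimates give (3.14) with $\lambda=1$ and $\beta=\frac12-q_0^2$.

In case (IV), put $\varepsilon=1-q$ and $P=I-\alpha(Q+Q^\top)/2$, so that $\varepsilon I\le P\le I$. The number $A-\sigma(u,v)$ is at least $\langle Pr,r\rangle$ and at least $\varepsilon A$. Inequality (3.12) reads $\dot g\le-N+\langle(2P-I)r,d\rangle$. The second inequality in (3.2) with $w=u$ gives

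$$N\ge A-\sigma(u,v)-\langle r,d\rangle+|d|^2.$$

Consequently $\dot g\le-\langle P(r-d),r-d\rangle\le-\varepsilon|r-d|^2$. On the other hand, the sum of the right-hand sides of (3.3) and (3.12) is at most

$$-\mu-\varepsilon A+|r||d|-|d|^2\le-\mu-\varepsilon A+|r||r-d|\le-\mu-\frac\varepsilon2A+\frac{|r-d|^2}{2\varepsilon}.$$

Thus (3.14) holds with $\lambda=1+1/(2\varepsilon^2)$ and $\beta=\varepsilon/2$. □

## 4. CONVERGENCE TO A SHARP EQUILIBRIUM

Let (1.3) hold with $\nu=0$ and $\gamma>0$, and let the step be admissible. By Lemma 4, $v(t)$ stays in a compact set determined by the initial point. Since $u$ and $p$ are continuous functions of $v$, all three stay within some distance $D>0$ of $v^*$. If $\Omega$ is bounded, any positive bound for its diameter can serve as $D$.

In case (I), let $M$ be the maximum of $|F|$ on the ball of radius $D$ about $v^*$. In the other cases, let $M=|F(v^*)|+LD$, where $L$ is a Lipschitz constant of $F$ on $\Omega$.

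**Theorem 1.** *Suppose that $v^*$ satisfies (1.3) with $\nu=0$ and $\gamma>0$, and that the step satisfies one of conditions (I)–(IV). Then for every trajectory of (1.2) starting in $\Omega$ there is a time*

$$T\le C\Bigl(\frac D{\alpha\gamma}+\ln\Bigl(2+\frac M\gamma\Bigr)\Bigr)\tag{4.1}$$

*such that*

$$u(t)=v^*,\qquad v(t)-v^*=\exp(T-t)(v(T)-v^*)\quad\forall t\ge T.$$

*The constant $C$ depends only on $K$ from Lemma 4. In particular, it is absolute under (I) or (II).*

**Proof.** Take $z=v^*$, and put $\Gamma=\alpha\gamma$, $b=|v-v^*|$, and $W=b^2+e$. Since $\mu\ge\Gamma|u-v^*|$,

$$b^2\le b|u-v^*|+b|r|\le b\mu/\Gamma+\tfrac12b^2+\tfrac12e.$$

Therefore

$$W\le2(1+b/\Gamma)(\mu+e).\tag{4.2}$$

Let $w_k=2^{-k}(D^2+4\alpha MD)$, and let $s_k$ be the first time at which $W\le w_k$. Then $s_0=0$. If $s_k$ is finite, (3.11) gives

$$b^2(t)+g(t)\le Kw_k\quad(t\ge s_k),\qquad\int_{s_k}^\infty(\mu+e)\,dt\le Kw_k.\tag{4.3}$$

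On $[s_k,s_{k+1})$ we have $W>w_k/2$. If $w_k\ge4D^2$, then $e\ge w_k/4$ on this interval, and hence $s_{k+1}-s_k\le4K$. For the remaining $k$, inequalities (4.2) and (4.3) give

$$s_{k+1}-s_k\le4K\bigl(1+\sqrt{Kw_k}/\Gamma\bigr).$$

The sum of $\sqrt{w_k}$ over these remaining indices is less than $7D$. Thus every $s_k$ is finite, and

$$s_k\le4Kk+28K^{3/2}D/\Gamma.\tag{4.4}$$

Put $\Theta=2+D/\Gamma+M/\gamma$. Sharpness gives $g\ge G(v,v^*)\ge\Gamma b-b^2/2$. Hence, by (4.3),

$$b(t)\le Kw_k/\Gamma\le4K\Theta\,2^{-k}D,\qquad t\ge s_k.\tag{4.5}$$

If $j\ge1$ and $b\le2^{-j}D$, then

$$|v-v^*|+|f(v)-f(v^*)|\le2^{-j}\bigl((1+j/100)D+2\alpha M\bigr)\le2^{1-j/2}\Theta\Gamma.\tag{4.6}$$

This follows from (2.2) in case (I), and from the Lipschitz condition in the other cases. Choose

$$j=\lceil2\log_2(2\Theta)\rceil,\qquad k=j+\lceil\log_2(4K\Theta)\rceil,\qquad T=s_k.$$

By (4.5), the left-hand side of (4.6) is at most $\Gamma$ for all $t\ge T$. Estimate (4.1) follows from (4.4), because $\ln\Theta\le\ln(2+M/\gamma)+D/\Gamma$.

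Apply (1.3) at $v^*+\theta(w-v^*)$, divide by $\theta$, and let $\theta\downarrow0$. This gives $\langle f(v^*),w-v^*\rangle\ge\Gamma|w-v^*|$ for all $w\in\Omega$. Consequently,

$$\pi_\Omega(v^*-f(v^*)+\xi)=v^*\quad\text{whenever }|\xi|\le\Gamma.$$

For $t\ge T$, the choice $\xi=v-v^*-f(v)+f(v^*)$ shows that $u=v^*$. The choice $\xi=v-v^*$ then shows that $p=v^*$. Thus $\dot v=v^*-v$ for $t\ge T$. □

Both terms in (4.1) are necessary. Let

$$\Omega=[0,h]^3,\qquad F(v)=(\gamma+Lv_2,\ \gamma-Lv_1,\ \gamma),\qquad v(0)=(\min\{h,\Gamma\},0,h).$$

Here $\ell=0$, the point $v^*=0$ is sharp with constant $\gamma$, and we may take $D=\sqrt3h$ and $M\le\sqrt3(\gamma+Lh)$.

Substitution in (1.2) shows that $v_2=0$, $\dot v_1=-v_1$, and $\dot v_3=-\min\{v_3,\Gamma\}$. The prediction is nonzero as long as $Lv_1>\gamma$ or $v_3>\Gamma$. Therefore

$$T\ge\max\Bigl\{\frac h\Gamma-1,\ \ln\frac{L\min\{h,\Gamma\}}\gamma\Bigr\}\ge\frac13\Bigl(\frac h{\alpha\gamma}+\ln\frac{Lh}\gamma-2\Bigr).$$

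In particular, steps $\alpha\le1/L$ can require time of order $LD/\gamma$. With the longest steps allowed by (I) or (II), the bound (4.1) grows only logarithmically in $M$ and $L$ when $\ell$, $D$, and $\gamma$ are fixed.

## 5. CONVERGENCE TO A QUADRATIC EQUILIBRIUM

**Theorem 2.** *Suppose that $v^*$ satisfies (1.3) with $\nu=1$ and $\gamma>0$, and that the step is admissible. Then every trajectory starting in $\Omega$ satisfies*

$$|v(t)-v^*|^2\le2K\bigl(|v(0)-v^*|^2+e(0)\bigr)\,2^{-mt/(6K)},\qquad m=\min\{1,\alpha\gamma\}.$$

**Proof.** Keep the notation $b$ and $W$ of Section 4. If $W(0)=0$, the assertion follows from (3.11). Otherwise, define $s_k$ as before, with $w_k=2^{-k}W(0)$.

Now $b^2\le2\mu/(\alpha\gamma)+2e$, so that $W\le3(\mu+e)/m$. Together with (4.3), this gives $s_{k+1}-s_k\le6K/m$. It remains to apply the first inequality in (4.3) with $k=\lfloor mt/(6K)\rfloor$. □

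With the longest step allowed by (I), the exponent is of order $\min\{1,\gamma/\ell\}$. The exponent in [1, Theorem 2] is at most $\sqrt2\gamma/L$.

## 6. CONVERGENCE TO A DEGENERATE EQUILIBRIUM

**Theorem 3.** *Suppose that $\Omega^*$ is nonempty, each of its points satisfies (1.3) with $\gamma=0$, and the step is admissible. Then, along every trajectory starting in $\Omega$, both $v(t)$ and $u(t)$ converge to the same point of $\Omega^*$. If, in addition,*

$$\langle F(w),w-\pi_{\Omega^*}(w)\rangle\ge\gamma_1|w-\pi_{\Omega^*}(w)|\quad\forall w\in\Omega\tag{6.1}$$

*for some $\gamma_1>0$, then $u(t)\in\Omega^*$ for all sufficiently large $t$.*

**Proof.** By Lemma 4, the trajectory is bounded and $\int_0^\infty e\,dt<\infty$. Choose $t_i\to\infty$ such that $e(t_i)\to0$ and $v(t_i)\to v'$. Since $|r|^2\le e$, we have $v'=\pi_\Omega(v'-f(v'))$, that is, $v'\in\Omega^*$.

Inequality (3.11) with $z=v'$ and $t_1=t_i$ shows that $v(t)\to v'$. By continuity, $u(t)\to v'$ as well.

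Under our assumptions, $\Omega^*$ is the set of points of $\Omega$ satisfying the Minty condition, so it is closed and convex. Let $z=\pi_{\Omega^*}(u)$. By (6.1) and the first inequality in (3.2),

$$\alpha\gamma_1|u-z|\le\langle f(u)-f(v)-r,u-z\rangle.$$

The vector $f(u)-f(v)-r$ tends to zero. Hence $u=z$ for large $t$. □

Unlike the corresponding statement in [1], Theorem 3 does not assert that the distance to the limit decreases monotonically.

## 7. EXACTNESS OF THE RESTRICTIONS ON THE STEP

**Theorem 4.** *(a) If $\alpha\ell>1$, there is a problem in $\mathbb R^2$ with a sharp equilibrium $v^*$ and an affine monotone operator satisfying (1.4) everywhere, for which (1.2) has a rest point with $u\ne v^*$.*

*(b) There is an absolute constant $C_0$ with the following property. Let $0<\ell\le L$ and $\alpha\ell\log_2(2+\alpha L)\ge C_0$. Then there is a problem on a compact convex set $\Omega\subset\mathbb R^5$ with a sharp equilibrium $v^*$, for which (1.2) has a nonconstant periodic trajectory along which $u\ne v^*$. On $\Omega$, the operator of this problem is smooth and monotone, satisfies (1.4), and has Lipschitz constant at most $L$.*

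**Proof.** (a) Let $\Omega=\{(x,y):|x|\le y\le1\}$ and $f(x,y)=(qx,\varepsilon)$, where $q=\alpha\ell>1$ and $\varepsilon>0$. Then $\langle f(w),w\rangle\ge\varepsilon|w|/\sqrt2$ on $\Omega$, so $v^*=0$ is sharp.

At $v=(1,1)$, the first coordinate $u_1$ of the prediction tends to $\max\{1-q,-1\}<0$ as $\varepsilon\to0$. Choose $\varepsilon$ so small that $-qu_1\ge\varepsilon$. For $w=(x,y)\in\Omega$ we then have

$$\langle f(u),w-v\rangle=-qu_1(1-x)-\varepsilon(1-y)\ge0.$$

Hence $p=v$, while $u\ne0$.

(b) The construction combines two ideas from elasticity: the displacement field of a bent thin plate, and the logarithmic accumulation of rotation under small strain [17].

We write the points of $\mathbb R^5=\mathbb C\times\mathbb R\times\mathbb C$ as $w=(x,y,z)$. For $0<a\le1/64$, put

$$\Omega=\{w:\ |x|\le y\le1,\ \ |z|\le a\min(1,\,4y,\,4(1-y))\},\qquad s=\sqrt{|x|^2+(1-y)^2}.$$

Fix a smooth function $\eta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $c\in\mathbb C$ with $|c|\le3$, define

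$$\chi(s)=1+(c-1)\,\eta\Bigl(\frac{\ln(s/(2a))}{\ln(1/(8a))}\Bigr),\qquad\varphi(x,y)=\frac{\chi(s)\,x}a.$$

Then $\chi=1$ for $s\le2a$ and $\chi=c$ for $s\ge1/4$, so $\varphi$ is smooth. There is an absolute constant $C_1$ such that, for all these $c$,

$$4(s^2|\chi''|+3s|\chi'|)\le\delta,\qquad\delta=C_1/\ln(1/a).$$

Take $a$ small enough that $\delta\le1/4$, and set

$$f(w)=\bigl(-\nabla_{x,y}\langle\varphi,z\rangle,\ \varphi\bigr)+(0,\tfrac12,0)+\delta w.\tag{7.1}$$

In the Jacobian of the first summand, the off-diagonal blocks form a skew-symmetric matrix. The symmetric part is the block $-\nabla^2_{x,y}\langle\varphi,z\rangle$. On $\Omega$ we have $|x|\le s$ and $|z|\le4as$, so the norm of this block is at most

$$|z|a^{-1}(s|\chi''|+3|\chi'|)\le\delta.$$

Therefore

$$0\le\sigma(w,w')\le2\delta|w-w'|^2\quad\forall w,w'\in\Omega.\tag{7.2}$$

The Jacobian of $\varphi$ has norm at most $(|\chi|+s|\chi'|)/a$. Hence $f$ has Lipschitz constant at most $C_2/a$ on $\Omega$, where $C_2$ is absolute. By monotonicity,

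$$\langle f(w),w\rangle\ge\langle f(0),w\rangle=y/2\ge|w|/4,$$

so $v^*=0$ is sharp.

Now put $\zeta=a+i\sqrt{1-a^2}$, and choose $c$ by the formula $\bar c=a(1-\delta+\delta^2)-2\zeta$. Then $|\zeta|=1$ and $|c|\le3$.

Let $v=(a\xi,1,0)$ with $|\xi|=1$. At this point $\chi=1$, and

$$v-f(v)=((1-\delta)a\xi,\ \tfrac12-\delta,\ -\xi).$$

The projection of this vector onto the cylinder $\{|z|\le a\}\supset\Omega$ belongs to $\Omega$. Thus

$$u=((1-\delta)a\xi,\ \tfrac12-\delta,\ -a\xi)\ne0.$$

Near $u$ we have $\varphi=cx/a$. By (7.1) and the choice of $c$,

$$v-f(u)=(2\zeta\xi,\ 1-\beta,\ \omega),\qquad\beta=\tfrac12+\delta(\tfrac12-\delta)\le\tfrac34,\qquad|\omega|\le4.$$

The projection of this vector is $p=(\zeta\xi,1,0)$. Indeed, $p\in\Omega$, and for every $w\in\Omega$

$$\langle v-f(u)-p,w-p\rangle\le(y-1)+\beta(1-y)+16a(1-y)\le0.$$

Hence $p-v=(i\sqrt{1-a^2}\,\xi,0,0)$. The function $\xi(t)=\exp(it\sqrt{1-a^2}/a)$ therefore gives a periodic trajectory.

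It remains to match the constants. Put $a=C_2/(\alpha L)$ and $F=f/\alpha$. Since $\ell\le L$, the hypothesis forces $\alpha L$ to be large when $C_0$ is large. For a suitable absolute $C_0\ge4C_1$, the number $a$ is as small as required above, and $\ln(1/a)\ge\frac12\log_2(2+\alpha L)$. Then $2\delta\le4C_1\alpha\ell/C_0\le\alpha\ell$. By (7.2), the operator $F$ has all the stated properties. □

Part (a) shows that the bound in (IV) cannot be increased and that the bound in (I) is exact up to an absolute factor. We have not determined the best numerical constants in (I) and (II).

For $0<\ell\le L$, let $\alpha^*(\ell,L)$ be the supremum of the steps for which the prediction reaches the sharp equilibrium in every problem with constants $\ell$ and $L$ on $\Omega$, in every dimension and from every initial point in $\Omega$. Theorems 1 and 4 give

$$\frac1{2000\,\ell\log_2(2L/\ell)}\le\alpha^*(\ell,L)\le\frac{\max\{2C_0,4\}}{\ell\log_2(2L/\ell)}.\tag{7.3}$$

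To see this, put $\kappa=L/\ell$. For steps not exceeding the left-hand side, $\log_2(2+\alpha L)\le\log_2(2+\kappa)\le2\log_2(2\kappa)$, so (II) holds. For steps at least equal to the right-hand side, $\alpha L\ge\sqrt{2\kappa}$. Then $\log_2(2+\alpha L)\ge\frac12\log_2(2\kappa)$, and Theorem 4(b) applies.

The logarithm in (7.3) reflects the difference between Lemmas 1 and 2. When (1.4) is known only on $\Omega$, each dyadic scale can contribute an error of order $\alpha\ell$. When it holds on the whole space, the contributions are summable, as in Young's construction of the integral [16], and the Lipschitz constant drops out of the restriction on the step.

## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **31**, No. 11, pp. 1754–1763 (1995).

2. G.M. Korpelevich, *Ekonomika i Mat. Metody*, **12**, No. 4, pp. 747–756 (1976).

3. C.D. Dang and G. Lan, *On the Convergence Properties of Non-Euclidean Extragradient Methods for Variational Inequalities with Generalized Monotone Operators*, arXiv:1311.2776 (2013).

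4. P. Marcotte and D. Zhu, *SIAM J. Optim.*, **9**, No. 1, pp. 179–189 (1998).

5. S. Al-Homidan, Q.H. Ansari, and L.V. Nguyen, *Finite Convergence Analysis and Weak Sharp Solutions for Variational Inequalities*, arXiv:1705.03271 (2017).

6. A. Alacaoglu, D. Kim, and S.J. Wright, *Revisiting Inexact Fixed-Point Iterations for Min-Max Problems: Stochasticity and Structured Nonconvexity*, arXiv:2402.05071 (2024).

7. D. Vankov, A. Nedić, and L. Sankar, *Generalized Smooth Variational Inequalities: Methods with Adaptive Stepsizes*, Proceedings of ICML (2024).

8. Z. Chu, H. Liu, and Y. Huang, *Parameter-Free Adaptive Extragradient Methods for Generalized-Smooth Variational Inequalities*, arXiv:2610.14839 (2026).

9. S. Arefizadeh, K. Garg, and A. Nedić, *On Fixed-Time Stability of Continuous Dynamics for Non-Monotone Variational Inequalities*, arXiv:2606.21573 (2026).

10. Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, *Explore Aggressively, Update Conservatively: Stochastic Extragradient Methods with Variable Stepsize Scaling*, arXiv:2003.10162 (2020).

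11. R.I. Boţ, E.R. Csetnek, and P.T. Vuong, *The Forward-Backward-Forward Method from Continuous and Discrete Perspective for Pseudo-Monotone Variational Inequalities in Hilbert Spaces*, arXiv:1808.08084 (2018).

12. M. Fukushima, *Math. Programming*, **53**, pp. 99–110 (1992).

13. Y.S. Xia and J. Wang, *J. Optim. Theory Appl.*, **106**, No. 1, pp. 129–150 (2000).

14. M. Pappalardo and M. Passacantando, *J. Global Optim.*, **28**, pp. 379–385 (2004).

15. H.M. Reimann, *Invent. Math.*, **33**, pp. 247–270 (1976).

16. L.C. Young, *Acta Math.*, **67**, pp. 251–282 (1936).

17. F. John, *Comm. Pure Appl. Math.*, **14**, pp. 391–413 (1961).
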